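# Learning Markov Networks: The Approximation Threshold for Treewidth $k$ Is $(\Theta(k/\log^3 k))^k$

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum likelihood Markov network of treewidth $k$ is a maximum weight hypertree, for weights computed from the data. Karger and Srebro approximated this maximum within a factor of $8^k k!\,(k+1)!$.

We determine the best ratio attainable in polynomial time, up to a factor of $2^{O(k)}$. For every sufficiently large fixed $k$, we give a deterministic algorithm with ratio $(Ck/\log^3 k)^k$, and we prove that ratio $(ck/\log^3 k)^k$ is NP-hard. Here $c$ and $C$ are positive absolute constants. Both bounds hold for general monotone weights and for the likelihood gain on observed data.

## 1 Introduction

This paper asks how well one can approximate the heaviest triangulated graph with cliques of bounded size. The question arises in fitting graphical models to data. We give an algorithm and a hardness result whose ratios have $k$th roots of the same order.

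**1.1 The Problem.** A Markov network describes the dependencies among random variables by an undirected graph. Bounding the treewidth of the graph keeps inference tractable and limits the number of parameters. For treewidth one, the most likely network is a maximum spanning tree [CL68].

For treewidth $k$, Karger and Srebro [KS01] reduced the task to the *maximum hypertree problem*. Every set of at most $k+1$ of the $n$ vertices has a weight. We seek a triangulated graph of treewidth at most $k$ whose cliques have the greatest total weight. Their algorithm has ratio $8^k k!\,(k+1)!$ and runs in time $n^{O(k)}$. They asked whether the ratio must grow with $k$.

**1.2 Our Results.** We prove the following for all sufficiently large $k$.

- For every $\varepsilon>0$, ratio $(C_\varepsilon k/\log^3 k)^k$ is achievable deterministically in time $n^{O(k^{1+\varepsilon})}$ (Corollary 5.1). In time $n^{O(k)}$, the same method gives ratio $(\varepsilon k)^k$.
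- Ratio $(ck/\log^3 k)^k$ is NP-hard, even for zero-one weights, and even for weights that come from binary data (Theorem 6.1).

So unless $\mathrm P=\mathrm{NP}$, the logarithm of the best polynomial-time ratio is
$$k\log k-3k\log\log k+O(k).$$

The algorithm of [KS01] captures a clique as a path in a rooted tree of depth $k$. We capture it as a *subset* of a longer path, padded with randomly chosen vertices. One padded path serves many cliques. The difficulty is that the beginning of a path must be chosen with little knowledge of the cliques it will serve. Our structural result (Theorem 4.1) shows that this can be done at density $\Omega(\log^3 k/k)$. A linear program over padded paths then gives the algorithm.

The hardness proof shows that this density cannot be exceeded. We divide the width among $\Theta(\log k)$ time scales, giving each $q=\Theta(k/\log k)$. An ideal solution keeps about $q$ useful vertices on one path. A solution that has not solved an underlying NP-hard problem must use paths that skip most vertices, and such paths keep only $O(\log^2 k)$ useful ones.

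**1.3 Related Work.** We know of no published ratio for the general problem that improves on [KS01]. Srebro [Sre01] proved exact learning NP-hard and showed how to realize prescribed weights by data. Liang and Srebro [LS05] studied how much of a hypertree the windmills of [KS01] can capture. Other approaches include PAC-learning algorithms [NB04] and convex relaxations [KB12]. Approximation of the related polytree problem is treated in [HSS26]. Dvořák and Sereni [DS20] cover graphs of treewidth $k$ by subgraphs of bounded treedepth, but their depth is too large for our rounding.

Several of our tools are borrowed. Linear programs over paths appear in [KS01, BCG09, BR23], and top-down rounding is due to Garg, Konjevod and Ravi [GKR00]. Our checkpoints are pruned as in smooth histograms [BO07]. The count in Lemma 4.1 is modeled on the binomial bound for weak coloring numbers [GKR+18]. Hiding information by noise, and adding up the loss through moments of a likelihood ratio, is familiar from differential privacy [Mir17]. The reduction starts from Feige's set systems [Fei98] and arranges them in a tree, in the spirit of Halperin and Krauthgamer [HK03].

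## 2 Likelihood and Clique Weights

We recall the connection with learning. We write $B+v$ for $B\cup\{v\}$. Given a sample, let $H$ denote empirical entropy and define
$$w(h)=-H(X_h)-\sum_{h'\subsetneq h}w(h').$$
Then reset the singleton weights to zero. The gain in log likelihood of a triangulated graph over the empty graph is the sample size times the total weight of its cliques [KS01]. Moreover,
$$\sum_{h\subseteq B}w(h+v)=I(X_v;X_B)\ge 0 .$$
Our algorithm uses only these mutual informations. By Pinsker's inequality each is zero or at least inverse polynomial in the sample size. Rounding them to rationals therefore costs only a constant factor.

In the other direction we use a version of Srebro's reduction [Sre01].

LEMMA 2.1. *Fix $k$. Given a nonempty family $E$ of $(k+1)$-sets, one can construct in polynomial time a binary sample whose weights equal a common positive number on $E$ and vanish on all other sets of size at most $k+1$.*

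*Proof.* Take a $(2k+2)$-wise uniform multiset of $\pm1$ vectors of size $n^{O(k)}$ [ABI86]. Write $\chi_h$ for the product of the coordinates in $h$. For each $h\in E$ take the half of the multiset with $\chi_h=1$, and pool these halves.

For $1\le|T|\le k+1$, the mean of $\chi_T$ on the half belonging to $h$ is $\mathbf E[\chi_T(1+\chi_h)]$. This is $1$ if $T=h$ and $0$ otherwise. So all marginals on at most $k+1$ variables are uniform, except that each member of $E$ has parity bias $1/|E|$. ∎

## 3 Problem Definition

A weight function $w$ on sets of size at most $k+1$, with $w(\emptyset)=0$, is *monotone* if all the quantities
$$\mathrm{gain}(v,B)=\sum_{h\subseteq B}w(h+v)\qquad(v\notin B,\ |B|\le k)$$
are non-negative. Call a graph *feasible* if it is triangulated and its cliques have at most $k+1$ vertices. Its weight is the sum of $w$ over all its cliques. The maximum hypertree problem asks for the heaviest feasible graph, given monotone weights. We write OPT for that weight and assume $n>k$.

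We use the following standard facts. A graph is feasible exactly when its vertices can be ordered so that the earlier neighbors $\mathrm{pa}(v)$ of each $v$ form a clique of size at most $k$. Its weight is then
$$\sum_v \mathrm{gain}(v,\mathrm{pa}(v)).\tag{3.1}$$
In particular, a feasible graph has an orientation with out-degrees at most $k$. Induced subgraphs of feasible graphs are feasible. Turning the bags of a tree decomposition of width at most $k$ into cliques gives a feasible graph.

Given such an ordering, the *elimination tree* makes $v$ a child of the last vertex of $\mathrm{pa}(v)$, or of an extra root if $\mathrm{pa}(v)$ is empty. If $u$ is the parent of $v$, then $\mathrm{pa}(v)\subseteq\mathrm{pa}(u)+u$.

## 4 Padded Cliques

In this section we look at one downward path of an elimination tree and number its vertices $1,2,\dots$, as times. A *schedule* is a sequence of sets with
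$$W_1=\emptyset,\qquad W_{\tau+1}\subseteq W_\tau+\tau,\qquad |W_\tau|\le k .$$
For a set $X$ of times, $X_{<u}$ and $X_{\le u}$ denote its initial parts.

Let $C_0$ and $L_0$ be sufficiently large absolute constants. Throughout Sections 4 and 5, $L\ge L_0$ is an integer and
$$D=\lceil e^{C_0L}\rceil,\qquad k\ge14D^2,\qquad \rho=L^3/k,\qquad s=\lfloor L/\ln L\rfloor .$$
The constants hidden by $O(\cdot)$ in this section do not depend on $C_0$.

DEFINITION 4.1. *Suppose each time $\tau$ has a distribution $Q_\tau$ on subsets of $\{1,\dots,\tau-1\}$. A set $X$ of times is* tame *if $|X|\le D$ and, for all $u<u'$ in $X$,*
$$Q_{u'}\{A: A_{\le u}=X_{\le u}\}\le \frac Dk\,Q_u(X_{<u}).\tag{4.1}$$

Initial parts of tame sets are tame.

THEOREM 4.1. (PADDING THEOREM) *There are distributions $Q_\tau$, each depending only on $W_1,\dots,W_\tau$, such that for every $b$ and every $S\subseteq W_b$ with $|S|\le s$,*
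$$Q_b\{A: S\subseteq A\text{ and }A+b\text{ is tame}\}\ge\rho^{|S|}/4 .$$

We will mix two processes. The first samples $W_b$ at density $\rho$ and lets the density fall off away from $W_b$. The second imitates the first without knowing $b$.

**4.1 Checkpoints.** For each *class* $i=0,\dots,\lceil\log_2L\rceil$, put $n_i=\lceil k/(L3^i)\rceil$. Note that $n_i\le 2k/(L3^i)$. We maintain a set $C_i(\tau)$ of times. It cuts the line into *cells*, each closed on the left and open on the right.

Start with $C_i(1)=\emptyset$. To obtain $C_i(\tau+1)$, add $\tau$ to $C_i(\tau)$. Then repeatedly delete the least point whose two adjacent cells together hold at most $n_i$ members of $W_{\tau+1}$.

By induction, every cell of $C_i(\tau)$ holds at most $n_i$ members of $W_\tau$, and any two adjacent cells together hold more. Pairing off adjacent cells shows that
$$|C_i(\tau)|\le2L3^i,\qquad\text{each cell of $C_i(\tau)$ holds at most $2n_i/n_j+2$ points of $C_j(\tau)$.}\tag{4.2}$$

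At each time $p$ several *items* are born: the *element* $p$, and a *checkpoint* $(p,i)$ of each class. The element is *alive* at $\tau$ if $p\in W_\tau$, and the checkpoint is alive at $\tau$ if $p\in C_i(\tau)$. An item born at $p$ and alive at $\tau$ is alive throughout $(p,\tau]$.

**4.2 Two Random Processes.** For class $i$, with $c=2^i$, define a distribution on the integers by
$$f_i(x)\propto\max(0,\,c-|x-2c|)^2 .$$
It is supported on $c<x<3c$.

The *target process* $P_b$ treats the items born before $b$, from youngest to oldest. It gives labels to checkpoints and selects a set $A$ of elements. The *sources* are the time $b$, with label $0$, and the labeled checkpoints, located at their birth times. The *depth* $d(y)$ of an item $y$ is the minimum of $L$ and the labels of all sources at whose times $y$ is alive. Using fresh randomness at each step:

- a checkpoint $y$ of class $i$ gets the label $d(y)+\xi$, where $\xi\sim f_i$;
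- an element $y$ joins $A$ with probability $\rho\,(L-d(y))^2/L^2$.

The *reference process* $R_u$ treats the items born before $u$ in the same order, but has no source at $u$. Write $m(y)$ for the depth computed from checkpoints born before $u$ only, raised to $0$ if negative. Items not alive at $u$ follow the rules above, with $m$ in place of $d$. For items alive at $u$:

- a checkpoint $y$ of class $i$ gets the label $m(y)+\xi$, where $\xi\sim(1-4^{-i})f_i+4^{-i}T$ and $T(x)\propto1/(1+x^2)$ on the integers;
- an element $y$ joins $A$ with probability $\rho\,(L-m(y)+1)^2/L^2$.

We also write $P_b$ and $R_u$ for the resulting laws of $A$, and set
$$Q_\tau=(P_\tau+R_\tau)/2 .$$
Selections never affect labels. Hence $Q_\tau$ is a mixture of product distributions whose inclusion probabilities are at most $4\rho\le1/2$.

Fix $b$ and $S$ as in the theorem. Elements of $S$ have depth $0$, so $P_b\{S\subseteq A\}=\rho^{|S|}$. Conditioning on this event forces them into $A$ and changes nothing else. Call the conditioned process $P_b^S$.

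LEMMA 4.1. *Under $P_b^S$ we have $\mathbf E(|A|+1)^2\le e^{O(L)}$.*

*Proof.* It suffices to show that at most $ke^{O(L)}$ elements have depth below $L$, whatever the labels. If $t$ is such an element, there are times $b=p_0>p_1>\dots>p_r>t$ and classes $i_1,\dots,i_r$ with
$$p_h\in C_{i_h}(p_{h-1}),\qquad t\in W_{p_r},\qquad \sum_h2^{i_h}<L .$$

Replace this route by a greedy one. At step $h$, if the current time $p$ is at most $p_h$, skip the step. Otherwise $p_h\in C_{i_h}(p)$, and we move to the least point of $C_{i_h}(p)$ above $t$. The greedy route ends at some $p\in(t,p_r]$, so $t\in W_p$.

A greedy route is determined by its sequence of classes together with, at each step, the number of points of the current list that are at most $t$. There are at most $2^L$ class sequences. Along the steps of class $i$ the recorded numbers do not decrease, because we move backward in time while staying above $t$. There are $r_i\le L/2^i$ such steps, so their numbers can be chosen in at most
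$$\binom{2L3^i+r_i}{r_i}\le(3e\cdot6^i)^{L/2^i}$$
ways. The product over $i$ is $e^{O(L)}$, and each route accounts for at most $k$ elements. ∎

**4.3 Comparing the Processes.** Fix $u<b$ and an outcome of $P_b^S$. For an item $y$ born before $u$, compute $m(y)$ from the labels of this outcome, and put $\delta(y)=m(y)-d(y)\ge0$. If $y$ is not alive at $u$, then $\delta(y)=0$.

LEMMA 4.2. *For each class $i$, the items with $\delta(y)\ge2^{i+2}$ include at most*

- *$2k/6^i$ elements,*
- *$6L3^j/6^i$ checkpoints of each class $j\ge i$, and*
- *$4L/2^i$ checkpoints of each class $j<i$.*

*Proof.* For $0\le\ell<L$, let $Y_\ell$ be the set of items born before $u$ with $d(y)\le\ell$ and $m(y)>\ell+3\cdot2^i$. Let $\tau\ge u$ be the earliest time from $u$ on that has a source with label at most $\ell$. Every $y\in Y_\ell$ is alive at the time of some such source, and hence at $\tau$.

Every class-$i$ checkpoint alive at $\tau$ has label at most $\ell+3\cdot2^i$. None of them can be born after $y$ and before $u$, since $m(y)$ exceeds this bound. So all birth times in $Y_\ell$ lie in the cell of $C_i(\tau)$ that contains $u-1$.

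Thus $Y_\ell$ has at most $n_i$ elements. By (4.2), it has at most $6\cdot3^{j-i}$ checkpoints of class $j\ge i$ and at most $4$ of class $j<i$. An item with $\delta(y)\ge2^{i+2}$ belongs to at least $2^i$ of the $L$ sets $Y_\ell$. Multiplying the counts by $L/2^i$ proves the lemma. ∎

LEMMA 4.3. *Condition $P_b^S$ on any outcome of the items born at times $\ge u$. For every family $\mathcal E$ of subsets of $\{1,\dots,u-1\}$ and every $\Lambda>0$,*
$$\Pr[A_{<u}\in\mathcal E]\le e^{-\Lambda}+e^{20\Lambda+O(L)}\,(L^2/\rho)^{|S_{<u}|}\,R_u(\mathcal E).$$

*Proof.* Put $\theta=1/20$. For distributions $P,R$ define
$$\kappa=\ln\sum P^{1+\theta}R^{-\theta},\qquad \mathrm{Hel}=\sum(\sqrt P-\sqrt R)^2 .$$
If $P\le BR$ pointwise, then
$$\kappa\le\theta\ln B\qquad\text{and}\qquad\kappa=O(B^\theta\,\mathrm{Hel}).\tag{4.3}$$
The first bound is immediate. For the second, put $r=P/R$ and average over $R$ the inequality
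$$r^{1+\theta}-1-(1+\theta)(r-1)\le O(1)\max(1,r)^\theta(\sqrt r-1)^2 .$$
This holds for all $r\ge0$, since both sides vanish to second order at $1$ and grow like $r^{1+\theta}$.

For an item $y\notin S$ born before $u$, let $P$ and $R$ be its laws in the two processes, given the preceding steps. Let $\kappa(y)$ be the corresponding quantity. We claim that $\sum_y\kappa(y)=O(L)$ on every outcome. Items not alive at $u$ contribute zero.

*Elements.* The square roots of the two inclusion probabilities differ by $\sqrt\rho\,|\delta-1|/L$, and both probabilities are at most $1/2$. So $\mathrm{Hel}\le2\rho(\delta-1)^2/L^2$, and we may take $B=2(1+\delta)^2$. Hence $\kappa=O(\rho L^{-2}(1+\delta)^{2.1})$. Since $2^{2.1}<6$, Lemma 4.2 bounds the total by $O(\rho k/L^2)=O(L)$.

*Checkpoints of class $j$.* Let $c=2^j$. The normalizing sum of $f_j$ is at least $2c^3/3$. So a unit shift moves $\sqrt{f_j}$ by at most $\sqrt3/c$ in Euclidean norm, and a shift by $\delta$ moves it by at most $\sqrt3\,\delta/c$. Mixing in $T$ changes $f_j$ by at most $2/c^2$ in $\ell_1$ norm, and $\ell_1$ distance dominates Hel. Thus $\mathrm{Hel}=O((1+\delta)^2/c^2)$. The component $T$ allows $B=O(c^4(1+\delta)^2)$, so
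$$\kappa=O\big(2^{-1.8j}(1+\delta)^{2.1}\big).$$

By (4.2) and Lemma 4.2, the class-$j$ checkpoints with $\delta<2^{j+3}$ contribute $O(L3^j2^{-1.8j})$. This sums to $O(L)$ because $2^{1.8}>3$. For each $i>j$, at most $4L/2^i$ class-$j$ checkpoints have $2^{i+2}\le\delta<2^{i+3}$. Each has $\kappa=O(i)$ by the first bound in (4.3). Their total over all $j$ is $O(L\sum_ii^22^{-i})=O(L)$. This proves the claim.

Let $Z$ be the product of the ratios $P/R$ at the sampled values of these items. Taking expectations one step at a time gives $\mathbf E[Z^\theta e^{-\sum\kappa(y)}]=1$. Hence $\mathbf EZ^\theta\le e^{O(L)}$, and $Z\le e^{20\Lambda+O(L)}$ except with probability $e^{-\Lambda}$.

Each element of $S_{<u}$ is alive at $u$, so $R_u$ selects it with probability at least $\rho/L^2$. The full likelihood ratio is therefore at most $Z(L^2/\rho)^{|S_{<u}|}$, and the lemma follows. ∎

*Proof of Theorem 4.1.* For $u<u'\le b$ and a threshold $\Gamma$, let $\mathcal E_{u,u'}$ consist of the sets $X\subseteq\{1,\dots,u-1\}$ such that
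$$S_{<u}\subseteq X\qquad\text{and}\qquad Q_{u'}\{A:A_{<u}=X\}>\Gamma\,Q_u(X).$$
Then
$$R_u(\mathcal E_{u,u'})\le2Q_u(\mathcal E_{u,u'})\le\frac2\Gamma\,Q_{u'}\{S_{<u}\subseteq A\}\le\frac2\Gamma(4\rho)^{|S_{<u}|}.$$
We have $(4L^2)^s=e^{O(L)}$. So for a suitable $\Gamma=e^{21\Lambda+O(L)}$, Lemma 4.3 bounds the conditional probability of $A_{<u}\in\mathcal E_{u,u'}$ by $2e^{-\Lambda}$.

The conditioning in that lemma determines whether $u,u'\in A+b$. So the probability under $P_b^S$ that some pair $u<u'$ in $A+b$ has $A_{<u}\in\mathcal E_{u,u'}$ is at most $2e^{-\Lambda}\mathbf E(|A|+1)^2$. By Lemma 4.1 this is at most $1/4$ for some $\Lambda=O(L)$.

Choose $C_0$ so that $D\ge4L^3\Gamma$ and $\Pr[|A|+1>D]\le1/4$. Requiring also that $u$ be selected multiplies $Q_{u'}\{A:A_{<u}=X\}$ by at most $4\rho$, and $4\rho\Gamma\le D/k$. Hence $A+b$ is tame with $P_b^S$-probability at least $1/2$. The theorem follows since $Q_b\ge P_b/2$. ∎

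## 5 An Approximation Algorithm

The algorithm never runs the processes of Section 4. They serve only to show that the following linear program has a good solution.

**5.1 A Linear Program.** A *path* is a sequence $p=((v_1,B_1),\dots,(v_\ell,B_\ell))$ with distinct vertices $v_j$ and length $|p|=\ell\le(k+1)D$, such that
$$B_1=\emptyset,\qquad B_{j+1}\subseteq B_j+v_j,\qquad|B_j|\le k .$$
It *ends* at $v_\ell$, its *bag* is $B_\ell$, and its weight is $w_p=\mathrm{gain}(v_\ell,B_\ell)$. A path is specified by its vertices and the step at which each leaves the bag. So there are $n^{O(kD)}$ paths.

Put $\gamma=1+1/D$. We maximize $\sum_{p\neq\emptyset} w_px_p$ subject to $x\ge0$, $x_\emptyset=1$, and
$$(\forall p,v)\qquad\sum_{\substack{q\text{ properly extends }p\\ q\text{ ends at }v}}\gamma^{|q|-|p|}\,x_q\le\frac{x_p}{2D}.\tag{5.1}$$

LEMMA 5.1. *The optimum of the program is at least $\rho^{k+1}(32L^3)^{-\lceil(k+1)/s\rceil}\,\mathrm{OPT}$.*

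*Proof.* Take the elimination tree of an optimal graph. A *chain* is a set of non-root vertices on one downward path, listed from the top. A chain $v_1,\dots,v_\ell$ of length at most $(k+1)D$ is a path of the program, with $B_j=\mathrm{pa}(v_j)\cap\{v_1,\dots,v_{j-1}\}$.

Let $a$ be a vertex or the root. Along any downward path starting just below $a$, the sets $\mathrm{pa}(v)$, restricted to vertices below $a$, form a schedule. Theorem 4.1 gives a distribution $Q_v^a$ for each $v$ below $a$. It does not depend on how the path continues past $v$.

A *segment from $a$* is a nonempty tame chain $X$ below $a$ whose last vertex $v$ has $a\in\mathrm{pa}(v)$. The last condition is waived when $a$ is the root. The *mass* of the segment is
$$\mu_a(X)=Q^a_v(X\setminus\{v\})/(8k).$$
Nonempty prefixes of segments from $a$ are segments from $a$.

A *cutting* of a chain divides it into consecutive segments, the first from the root and each later one from the last vertex of its predecessor. Its mass is the product of their masses. Let $x_p$ be the total mass of the cuttings of $p$ if $p$ is a chain, and $0$ for other nonempty paths.

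*Feasibility.* Count each added vertex with a factor $\gamma$, and note that $\gamma^D\le e$. The segments from a given $a$ to a given last vertex then have total at most $\alpha=e/(8k)$.

Consider $j\ge1$ consecutive segments from a given $a$ to a given $v$. Reading backward, each intermediate endpoint lies in the set $\mathrm{pa}$ of the next, so there are at most $k^{j-1}$ choices of endpoints. The total over all $j$ is at most $\sum_jk^{j-1}\alpha^j\le2\alpha$. This proves (5.1) for $p=\emptyset$.

Now let $p\ne\emptyset$. Every cutting of an extension of $p$ restricts to a cutting of $p$. Fix the latter, with mass $\mu$ and last segment $X$ from $a$. The extensions to $v$ in which $X$ remains a whole segment contribute at most $2\alpha\mu$.

In the others, $X$ grows to a longer segment ending at some $u'$, and $j\ge0$ further segments follow. By (4.1), the longer segments ending at a given $u'$ have total mass at most $(D/k)\mu_a(X)$. There are at most $k^j$ choices of $u'$ and the later endpoints. So these extensions contribute at most
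$$e\,\frac Dk\,\mu\sum_{j\ge0}(k\alpha)^j\le\frac{2eD}{k}\,\mu .$$
The two contributions sum to at most $7D\mu/k\le\mu/(2D)$. Summing over the cuttings of $p$ gives (5.1).

*Value.* Divide the chain $\mathrm{pa}(v)+v$ into at most $\lceil(k+1)/s\rceil$ consecutive groups of size at most $s$. Let $S+b$ be a group with last vertex $b$. Let $a$ be the last vertex of the previous group, or the root. Since $\mathrm{pa}(v)+v$ is a clique, Theorem 4.1 applies. The segments from $a$ that end at $b$ and contain $S$ have total mass at least
$$\rho^{|S|}/(32k)=\rho^{|S|+1}/(32L^3).$$
Multiplying over the groups, the paths that end at $v$ with bag $\mathrm{pa}(v)$ have total $x$-value at least $\rho^{k+1}(32L^3)^{-\lceil(k+1)/s\rceil}$. Now use (3.1) and the non-negativity of the gains. ∎

**5.2 A Rounding Scheme.** We sample paths from the top down and settle conflicts in favor of the longer path.

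LEMMA 5.2. *From any solution $x$ one can find, deterministically and in time polynomial in the size of the program, a feasible graph of weight at least $2^{-(k+1)}\sum w_px_p$.*

*Proof.* For each nonempty path $q$, let $q^-$ be $q$ without its last step. Toss an independent coin for $q$ with success probability $x_q/x_{q^-}$, taking $0/0=0$. Call $q$ *active* if the coins of all its nonempty prefixes succeed. This has probability $x_q$.

A *rival* of $q$ is another path that ends at the same vertex and is at least as long. A path *wins* if it is active and none of its rivals is. At most one winning path ends at each vertex.

If $q$ wins at $v$, join $v$ to each $u$ in the bag of $q$ whose winning path is a prefix of $q$. Any two such vertices are adjacent: the earlier one lies in the bag of the prefix ending at the later one, and both prefixes win. Ordering the vertices by the lengths of their winning paths shows that the graph is feasible.

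Call $q$ *complete* if $q$ wins, and so does each of its prefixes that ends at a member of its bag. By (3.1), the weight of the graph is at least
$$\Phi=\sum_{q\text{ complete}}w_q .$$

Condition on $q$ being active, and let $o$ be a nonempty prefix of $q$. A rival $q'$ of $o$ cannot extend $o$, so its longest common prefix $p$ with $q$ is shorter than $o$. The rival is active with probability $x_{q'}/x_p$. Grouping the rivals by $p$ and applying (5.1), the probability that some rival is active is at most
$$\frac1{2D}\sum_{j\ge1}\gamma^{-j}=\frac12 .$$

The events "no rival of $o$ is active" are decreasing in the remaining coins. By Harris's inequality [Har60], the probability that several decreasing events all occur is at least the product of their probabilities. So $q$ is complete with probability at least $2^{-(k+1)}x_q$.

Finally, the probability that one given path is active and none of a given set of paths is active can be computed by a bottom-up pass over the tree of paths. This remains true after some coins are fixed. So the method of conditional expectations applies to $\Phi$. ∎

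THEOREM 5.1. *For $L\ge L_0$ and $k\ge14D^2$, the maximum hypertree problem has a deterministic algorithm with ratio $(3k/L^3)^k$. It runs in time $n^{O(kD)}$ times a polynomial in the bit length of the weights.*

*Proof.* For large $L_0$ we have $(32L^3)^{1/s}\le1.1$. Lemmas 5.1 and 5.2 then give ratio at most $32L^3(2.2k/L^3)^{k+1}\le(3k/L^3)^k$. ∎

COROLLARY 5.1. *Fix $0<\varepsilon<1/2$. For all sufficiently large $k$, ratio $(C_\varepsilon k/\log^3k)^k$ is achievable in time $n^{O(k^{1+\varepsilon})}$, and ratio $(\varepsilon k)^k$ in time $n^{O(k)}$. The same holds for the gain in log likelihood.*

*Proof.* Take $L=\lfloor\varepsilon\ln k/C_0\rfloor$ for the first bound and a large constant $L$ for the second. For likelihood, use Section 2. ∎

## 6 Hardness Results

THEOREM 6.1. *There is a constant $c>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate the maximum hypertree within $(ck/\log^3k)^k$. This holds for zero-one weights supported on $(k+1)$-sets, and for the gain in log likelihood on binary data.*

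The notation of this section is independent of Sections 4 and 5. We take $k$ large and fixed.

**6.1 Set Systems.** We start from Label Cover. An instance is a simple biregular bipartite graph with a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. For every $\zeta>0$ there are fixed alphabets for which it is NP-hard to distinguish satisfiable instances from those in which at most a $\zeta$ fraction of the edges can be satisfied [ALM+98, Raz98, Fei98].

The next lemma is a fractional form of Feige's hardness of maximum coverage [Fei98]. We include a proof of the exact form we need.

LEMMA 6.1. *For every $\eta>0$ there are constants $g,\Delta$ with the following property. Consider sets $S_{u,a}\subseteq U$, for $u\in[m]$ and $a\in\mathbb Z_g$, each of size $|U|/m$, with each point in at most $\Delta$ sets. It is NP-hard to distinguish these cases.*

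- *Yes: for some labels $a^*(u)$, the sets $S_{u,a^*(u)}$ partition $U$.*
- *No: for every $f:[m]\times\mathbb Z_g\to[0,1]$ with $\lambda=\frac1m\sum f(u,a)\le2$,*
$$\mathbf E_{x\in U}\prod_{(u,a):\,x\in S_{u,a}}(1-f(u,a))\ge e^{-\lambda}-\eta .$$

*Proof.* Let $[m]$ be the left side of a Label Cover instance, with $\Sigma=\mathbb Z_g$. A point of $U$ consists of a right vertex $v$, a sequence $u_1,\dots,u_d$ of its neighbors (repetitions allowed), and a map $h:\Sigma'\to[d]$. The point lies in $S_{u,a}$ if $u$ is a neighbor of $v$ and $u_{h(\pi_{uv}(a))}=u$. Biregularity gives the set sizes, and $\Delta=dg$ suffices. A satisfying labeling gives a partition.

In the No case, set $f$ to zero at each $u$ with $\sum_af(u,a)>H$. This changes the expectation by at most $2d/H$. For $b\in\Sigma'$ put
$$F_{i,b}=\sum_{a:\,\pi_{u_iv}(a)=b}f(u_i,a),\qquad z_b=\frac1d\sum_{i=1}^d\Big(1-\prod_{a:\,\pi_{u_iv}(a)=b}(1-f(u_i,a))\Big).$$
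Averaged over $h$, the product in the lemma equals
$$\prod_b(1-z_b)\ge\exp\Big(-\sum_bz_b\Big)-\frac12\sum_bz_b^2 .$$
The $i$th summand of $z_b$ is at most $\min(1,F_{i,b})$. So $\mathbf E\sum z_b\le\lambda$ and $\mathbf E\sum z_b^2\le2/d+\mathbf E\sum_bF_{1,b}F_{2,b}$.

The last expectation is at most $H^2\zeta$. To see this, give $u$ the label $a$ with probability at least $f(u,a)/H$, and label $v$ by projecting an independent such draw at a random neighbor. Now apply Jensen's inequality, and choose $d$, then $H$, then $1/\zeta$ large. ∎

**6.2 A Random Trial.** Let $K$ be an integer with $k/L\le K\le k$, where
$$L=\lceil6\log_2k\rceil,\qquad q=\lfloor K/(4L)\rfloor,\qquad M=q2^L .$$
Take a set system from Lemma 6.1 with $\eta=1/M^2$, and an integer $R\ge k^6M$.

Each time $t\in[M]$ has independent fair *coins* $\sigma_{t,1},\dots,\sigma_{t,L}\in\{\pm1\}$. Coin $\sigma_{t,j}$ is tossed at time $t+q2^j$. We call $t$ *alive* at $\tau\ge t$ if all its coins tossed by time $\tau$ are $+1$. It *survives* if all $L$ are $+1$. The expected number of survivors is $q$. The expected number alive at any $\tau\le M$ is at most $q(L+1)$.

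A *node* of depth $\tau\in\{0,\dots,M\}$ consists of a record of the coins tossed by time $\tau$ and a sequence of $\tau$ triples $(u,a,r)\in[m]\times\mathbb Z_g\times[R]$. Truncation makes the nodes into a rooted tree.

A *trial* tosses the coins and draws independent uniform values $x_y\in U$ and $r_{y,u,a}\in[R]$ for every node $y$. It *reaches* the root. It reaches a child of a reached node $y$ if the child's coin record is right and its last triple $(u,a,r)$ satisfies
$$x_y\in S_{u,a}\qquad\text{and}\qquad r=r_{y,u,a}.$$
At most $(\Delta+1)^M$ nodes are reached, so only a constant number of draws matter. We therefore represent a trial by a uniform seed from a set of size polynomial in $|U|$ and $R$.

Fix any set of *marked* non-root nodes, and let $\beta$ be the expected number of marked nodes reached. For a node $y$, let $A_y$ be the set of depths of its marked ancestors, including $y$ itself if it is marked.

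LEMMA 6.2. *In the No case, for $1\le\ell\le M$, the probability that some reached $y$ has $|A_y|\ge\ell$ is at most $16\beta/\ell^2$.*

*Proof.* The bound is linear in $\beta$, so we may fix the coins. Given that $y$ is reached, let $\beta_y$ be the expected number of reached marked nodes in its subtree. Let $F_y(\ell)$ be the probability of a reached downward path from $y$ with at least $\ell$ marked nodes. Put $c_\ell=\ell^2/16$. We prove $\beta_y\ge c_\ell F_y(\ell)$ by induction from the leaves.

For unmarked $y$, use a union bound over the children. For marked $y$ and $\ell\le4$, use $\beta_y\ge1$.

Otherwise let $f(u,a)$ be the average of $F(\ell-1)$ over the $R$ children $(u,a,r)$, and put $\lambda=\frac1m\sum f$. By induction $\beta_y\ge1+c_{\ell-1}\lambda$. If $\lambda>2$, this exceeds $c_\ell$. If $\lambda\le2$, independence of the subtrees and Lemma 6.1 give
$$F_y(\ell)\le1-e^{-\lambda}+\eta\le\lambda-\lambda^2/4+\eta .$$
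Hence
$$c_\ell F_y(\ell)-c_{\ell-1}\lambda\le\frac{\ell\lambda}8-\frac{(\ell\lambda)^2}{64}+\frac1{16}<1 .\qquad∎$$

The next lemma says that a path with few marked nodes cannot anticipate which times will survive.

LEMMA 6.3. *Except with probability $2M\beta e^{-3L}$, every reached $y$ has at most $L(6L+\frac32|A_y|2^{-L})$ survivors in $A_y$.*

*Proof.* Call $(t,j)$ *pending* at $\tau$ if $t+q2^{j-1}\le\tau<t+q2^j$ and the first $j-1$ coins of $t$ are $+1$. For $1\le\tau\le2M$ and $A\subseteq[M]$ put
$$Z_\tau(A)=\sum_{(t,j)\text{ pending at }\tau,\ t\in A}\Big(\frac{\sigma_{t,j}}j-\frac1{2j^2}\Big).$$

Let $y$ have depth at most $\tau$. Condition on the coins tossed by time $\tau$ and on reaching $y$. The pending coins are still independent and fair. Since $\cosh x\le e^{x^2/2}$, we get $\mathbf Ee^{Z_\tau(A_y)}\le1$.

Apply Markov's inequality, and sum over $\tau$ and over marked $y$ of depth at most $\tau$. Except with probability $2M\beta e^{-3L}$, we have $Z_\tau(A_y)\le3L$ whenever such a $y$ is reached. The bound then holds for all reached $y$ and all $\tau$, because $Z_\tau(A)$ depends only on $A\cap[1,\tau]$.

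Fix a reached $y$. Let $a_j$ be $2^{j-L}$ times the number of $t\in A_y$ whose first $j$ coins are $+1$. A pair $(t,j)$ that is ever pending is pending at exactly $q2^{j-1}$ times. Therefore
$$6L\ge\frac1M\sum_\tau Z_\tau(A_y)=\sum_{j=1}^L\Big(\frac{a_j-a_{j-1}}j-\frac{a_{j-1}}{2j^2}\Big)\ge\frac{a_L}L-\frac32a_0 .$$
The last step uses $\frac1j-\frac1{j+1}\ge\frac1{2(j+1)^2}$. Here $a_L$ counts the survivors and $a_0=|A_y|2^{-L}$. ∎

LEMMA 6.4. *In the No case, fix a feasible graph on the marked nodes. Let $N$ be the largest size of a clique of reached marked nodes whose depths survive. Then*
$$\mathbf EN^2\le64L^4+\frac{(k+1)^2\beta}{k^4M}.$$

*Proof.* Let $y,y'$ be incomparable in the tree, and condition on reaching $y$. Either this rules out $y'$, or the draw from $[R]$ needed for the last step to $y'$ is still uniform. So $y'$ is reached with probability at most $1/R$. Orient the graph with out-degrees at most $k$. Then the probability of reaching two adjacent incomparable nodes is at most $k\beta/R$.

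Exclude this event, the event of Lemma 6.2 with $\ell=2^L$, and the exceptional event of Lemma 6.3. Every reached clique then lies on one path, and $N\le L(6L+\frac32)\le8L^2$. Since $M\le k2^L$ and $2^L\ge k^6$, the excluded probability is at most
$$\beta\Big(\frac kR+\frac{16}{4^L}+2Me^{-3L}\Big)\le\frac\beta{k^4M}.$$
In every case $N\le k+1$. ∎

**6.3 A Gadget.** Lemma 6.4 is useful only when $\beta$ is small. We force this by making many copies of the tree compete for the same vertices.

A *key* is a vector $c\in\mathbb Z_g^M$. Let $y$ be a node of depth $\tau\ge1$ with labels $a_1,\dots,a_\tau$. Its *slot* $z(y,c)$ consists of its coin record, its pairs $(u_j,r_j)$, and the vector
$$c+(a_1,\dots,a_\tau,0,\dots,0).$$
For a fixed key, distinct nodes have distinct slots. The probability of reaching $y$ is $(mR)^{-\tau}$ times the probability of its coin record. This depends only on the slot $z$, so we call it $p(z)$. We have
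$$p(z)\le1/R,\qquad\sum_zp(z)=Mg^M .\tag{6.1}$$

LEMMA 6.5. *One can construct in polynomial time a family of $(L+2)$-sets and a number $\nu$ with the following properties.*

- *In the Yes case, the bags of some tree decomposition of width at most $K$ cover at least $\frac12\nu(q/2)^L$ of the sets.*
- *In the No case, at most $2\nu(9L^2)^L$ of the sets are cliques in any feasible graph.*

*Proof.* An *outcome* is a sequence $(c_1,\omega_1,\dots,c_L,\omega_L,c_{L+1})$ of keys and trials. Trial $\omega_i$ uses a parameter $R_i$, chosen below. Write $h_i=(c_1,\omega_1,\dots,c_{i-1},\omega_{i-1})$. There are three kinds of vertices.

- Stage $0$ has a vertex for each key $c_1$. This vertex *carries* $c_1$.
- Stage $i\in[L]$ has a vertex $(h_i,c_{i+1},z)$ for each $h_i$, key $c_{i+1}$ and slot $z$. This vertex carries $c_{i+1}$. Its name does not include $c_i$.
- Each outcome has $kn_*^{L+2}$ *test* vertices, where $n_*$ is the total number of vertices in the stages.

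Choose $R_i=\max(k^6M,n_{i-1})$ successively, where $n_{i-1}$ is the size of stage $i-1$. Let $\nu$ be the total number of tests. All sizes are polynomial.

Given an outcome, a node $y$ of the $i$th trial is *represented* by the vertex $(h_i,c_{i+1},z(y,c_i))$. For each test of the outcome, our family has all sets made of the test, the vertex $c_1$, and one vertex from each stage $i\in[L]$ that represents a reached node of surviving depth.

*The Yes case.* Call a node *correct* if $a=a^*(u)$ in each of its triples. Each trial reaches exactly one correct node at every depth. Each slot equals $z(y,c)$ for exactly one pair of a correct node $y$ and a key $c$.

Form a decision tree that reveals an outcome as follows. First reveal $c_1$. Then, for $i=1,\dots,L$, reveal $c_{i+1}$, then the correct reached nodes of trial $i$ in order of depth, and then all of $\omega_i$. Put the tests below their outcomes as leaves. Assign bags by these rules:

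- add the vertex $c_1$ when it is revealed;
- add the representative of each correct node when it is revealed;
- drop that representative once a coin of its depth is revealed to be $-1$;
- add each test at its leaf.

A vertex $(h_i,c_{i+1},z)$ determines $c_i$ and the correct node, so it is added at only one place. Hence the bags form a tree decomposition.

Delete every bag larger than $K+1$ together with its subtree. We have $q\ge\sqrt k$ and $LM=k^{O(1)}$. By Chernoff bounds, in at least half of the outcomes every trial has between $q/2$ and $2q$ survivors and never has more than $2q(L+1)$ times alive. The bags on the way to such an outcome have size at most
$$1+2q(L-1)+2q(L+1)\le K+1 .$$
The bag of each of its tests has size at most $2+2qL\le K+1$ and covers at least $(q/2)^L$ sets. Unused vertices get singleton bags.

*The No case.* Fix a feasible graph. Given $h_i,c_i,c_{i+1}$, mark a node if its representative has a neighbor in stage $i-1$ that carries $c_i$. Let $\beta$ and $N_i$ be as in Lemma 6.4, for the graph induced on the representatives.

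Fix $h_i$ and $c_{i+1}$, and let $\deg(z)$ count the neighbors of $(h_i,c_{i+1},z)$ in stage $i-1$. Orient the graph with out-degrees at most $k$, and charge each edge to its tail. By (6.1),
$$\mathbf E_{c_i}\beta\le g^{-M}\sum_zp(z)\deg(z)\le g^{-M}\Big(kMg^M+\frac{kn_{i-1}}{R_i}\Big)\le2kM .$$
So for a uniformly random outcome, Lemma 6.4 gives $\mathbf E[N_i^2\mid h_i]\le81L^4$.

The value $N_{i-2}$ is determined by $h_i$. Thus these bounds multiply over the odd stages, and also over the even stages. By Cauchy–Schwarz,
$$\mathbf E\prod_{i=1}^LN_i\le\Big(\mathbf E\prod_{i\text{ odd}}N_i^2\Big)^{1/2}\Big(\mathbf E\prod_{i\text{ even}}N_i^2\Big)^{1/2}\le(9L^2)^L .$$

Call a test *exceptional* if it has two nonadjacent neighbors in the stages. In a triangulated graph, the common neighbors of two nonadjacent vertices form a clique. So there are at most $kn_*^2$ exceptional tests, and they lie in at most $kn_*^{L+2}\le\nu$ sets.

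Consider any other test. Those of its sets that are cliques use only marked nodes, and all their vertices are pairwise adjacent. There are therefore at most $\prod_iN_i$ such sets. Summing over the tests proves the bound. ∎

**6.4 The Reduction.** The ratio between the two bounds of Lemma 6.5 is at least $(K/(100L^3))^L$. It remains to stack gadgets until the width is used up.

*Proof of Theorem 6.1.* Put $r=L+2$ and $J=\lfloor(k-k/L)/r\rfloor$. For $0\le j<J$ let $K_j=k-jr$, so that $K_j\ge k/L$. Build a gadget for each $K_j$ from a single set system, using the smallest of the required values of $\eta$.

Start with the family of the gadget for $K_0$. For $j=1,\dots,J-1$, give each current set $h$ a private copy of the gadget for $K_j$. Replace $h$ by all the sets $h\cup h'$, with $h'$ in that copy. Finally, pad each set to size $k+1$ with private vertices. Give these sets weight one and all others weight zero. For fixed $k$ the construction is polynomial.

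In the Yes case, suppose $h$ has size $jr$ and is covered by a bag. Attach to that bag the decomposition of the private copy, with $h$ added to every bag. The width is at most $K_j+jr=k$. The final padding needs one extra bag per covered set. So OPT is at least the product of the Yes bounds.

In the No case, a feasible graph induces a feasible graph on every copy, and $h\cup h'$ is a clique only if both $h$ and $h'$ are. So OPT is at most the product of the No bounds.

Since $K_j\ge(J-j)r$, we have $\prod_jK_j\ge J!\,r^J\ge(k/4)^J$. The gap is therefore at least
$$\Big(\frac k{400L^3}\Big)^{JL}.$$
Now $JL=k-O(k/\log k)$ and $k^{O(k/\log k)}=2^{O(k)}$. So the gap exceeds $(ck/\log^3k)^k$ for a suitable $c>0$. Lemma 2.1 transfers the same gap to binary data. ∎

## 7 Conclusions

Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time ratio for maximum hypertrees, and for the likelihood gain of treewidth-$k$ Markov networks, is $(\Theta(k/\log^3k))^k$.

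Our constants are large, and we claim no improvement for small widths such as $k=2$. Reaching the threshold also takes time $n^{O(k^{1+\varepsilon})}$, because padded paths are longer than the cliques they serve. We do not know whether time $n^{O(k)}$ suffices. Nor do we know whether the $k$th root of the best ratio, divided by $k/\log^3k$, tends to a limit.

## References

[ABI86] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4), 1986.

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

[BCG09] M. Bateni, M. Charikar, and V. Guruswami. MaxMin allocation via degree lower-bounded arborescences. In *STOC*, 2009.

[BO07] V. Braverman and R. Ostrovsky. Smooth histograms for sliding windows. In *FOCS*, 2007.

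[BR23] É. Bamas and L. Rohwedder. Better trees for Santa Claus. In *STOC*, 2023.

[CL68] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3), 1968.

[DS20] Z. Dvořák and J.-S. Sereni. On fractional fragility rates of graph classes. *Electronic Journal of Combinatorics*, 27(4), 2020.

[Fei98] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

[GKR00] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37(1), 2000.

[GKR+18] M. Grohe, S. Kreutzer, R. Rabinovich, S. Siebertz, and K. Stavropoulos. Coloring and covering nowhere dense graphs. *SIAM Journal on Discrete Mathematics*, 32(4), 2018.

[Har60] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

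[HK03] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.

[HSS26] J. Harviainen, F. Sommer, and M. Sorge. Exact and approximate algorithms for polytree learning. arXiv:2605.03622, 2026.

[KB12] K. S. Sesh Kumar and F. Bach. Convex relaxations for learning bounded treewidth decomposable graphs. arXiv:1212.2573, 2012.

[KS01] D. Karger and N. Srebro. Learning Markov networks: Maximum bounded tree-width graphs. In *SODA*, 2001.

[LS05] P. Liang and N. Srebro. How much of a hypertree can be captured by windmills? Technical Report MIT-CSAIL-TR-2005-002, 2005.

[Mir17] I. Mironov. Rényi differential privacy. In *IEEE Computer Security Foundations Symposium*, 2017.

[NB04] M. Narasimhan and J. Bilmes. PAC-learning bounded tree-width graphical models. In *UAI*, 2004.

[Raz98] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

[Sre01] N. Srebro. Maximum likelihood bounded tree-width Markov networks. In *UAI*, 2001. arXiv:1301.2311.
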